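\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TAUT}{\mathsf{TAUT}}
\newcommand{\Unsat}{\mathsf{Unsat}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\{0,1\}}

\title{On Certifying Verifiers and the Existence of\\ Optimal Heuristic Proof Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heuristic proof system may accept proofs of false statements, as long as those statements are rare under a given samplable distribution. Hirsch and Itsykson showed in 2010 that tolerating such errors yields optimal algorithms for accepting tautologies. Whether it also yields optimal proof systems has remained open. In this work we show, under pseudorandomness assumptions, that the errors do not help: optimal heuristic proof systems exist for all distributions if and only if an optimal propositional proof system exists. The Kraj\'\i\v{c}ek--Pudl\'ak conjecture therefore gives a negative answer. For p-optimality we assume standard derandomization and one-way functions of slightly superpolynomial security. For optimality we replace the one-way functions with Rudich's super-bits. The ``if'' direction shares with trustable Chain-of-Thought verifiers the idea that soundness against all proofs can be inferred from a sample of statements. We also construct, with no assumptions, an oracle relative to which optimal heuristic proof systems fail to exist.
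\end{abstract}

\section{Introduction}

A proof system is \emph{optimal} if its proofs are at most polynomially longer than those of any other system. It is \emph{p-optimal} if proofs can also be translated into it efficiently. The obvious way to build one is to let the prover name any verifier along with the proof, and this fails because we cannot tell whether the named verifier is sound. The Kraj\'\i\v{c}ek--Pudl\'ak conjecture states that no optimal proof system for propositional tautologies exists. Kraj\'\i\v{c}ek and Pudl\'ak \cite{KP89} proved that a p-optimal one exists exactly when there is an optimal \emph{acceptor}, an algorithm that recognizes each tautology as fast as any other algorithm does, up to a polynomial.

Hirsch and Itsykson \cite{HI10} relaxed soundness by allowing errors on a small fraction of the false statements drawn from a samplable distribution. With this relaxation they constructed an optimal acceptor unconditionally. They also defined \emph{heuristic proof systems}, and asked for heuristic versions of the classical equivalences \cite[Section 5]{HI10}. Such a version would turn their acceptor into a p-optimal heuristic proof system. To our knowledge, the existence of optimal and p-optimal heuristic proof systems has been open since then (see also \cite{Hir10,HIMS12}). The difficulty is that an acceptor can be tested on a false statement by running it, while a verifier must be tested against every purported proof of that statement.

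Balcan, Blum, Li and Sharma \cite{BBLS25} meet the same requirement when learning verifiers for Chain-of-Thought reasoning. Their \emph{trustable} verifiers must reject all faulty reasoning traces on most problem statements. Their key idea is to treat the two quantifiers separately. Only the statements are sampled, and the quantifier over traces is discharged on each sampled statement with the help of a gold standard reasoner. A verifier that passes on the sample is then sound on most statements, wherever its traces come from.

Our construction makes a similar separation for the class of all polynomial-time verifiers. The counterpart of the gold standard reasoner is a \emph{universal certifier}, a single sound system with short proofs for every efficiently generated sequence of tautologies. With a universal certifier, the prover can show that its verifier passes on the sample, and we obtain an optimal heuristic proof system. One might hope that something weaker suffices, since soundness is needed only on average. Our main result is that a universal certifier is also necessary. There is one distribution for which every optimal heuristic proof system can be converted into a universal certifier that makes no errors.

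\subsection{Contributions}

\begin{itemize}
\item We build an optimal heuristic proof system for every recursively enumerable language and every samplable distribution on its complement, given an optimal propositional proof system and a standard derandomization assumption. The same holds for p-optimality (Theorem \ref{thm:upper}).
\item We prove the converse under an additional cryptographic assumption, so that the heuristic and classical problems are equivalent (Theorem \ref{thm:main}). The converse applies even to a system that errs on almost half of the distribution and only has to simulate error-free systems.
\item We deduce a conditional negative answer to the question of Hirsch and Itsykson. If no p-optimal propositional proof system exists, then under our assumptions the equivalence between optimal acceptors and p-optimal proof systems fails in the heuristic setting (Corollary \ref{cor:main}). Assumptions are unavoidable here, since the conclusion implies $\mathsf{P}\ne\mathsf{NP}$.
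\item We give an unconditional negative answer relative to an oracle (Theorem \ref{thm:oracle}).
\end{itemize}

\subsection{Related work}

{\it Optimal proof systems.} Proof systems and simulations go back to \cite{CR79}. The characterization of optimality by uniform sequences of tautologies is from \cite{KP89}, and Messner \cite{Mes99} extended the equivalence with acceptors to paddable languages. Cook and Kraj\'\i\v{c}ek \cite{CK07} obtain an optimal system with one bit of advice, which vouches for the named verifier. Oracles with no optimal error-free system are known \cite{GSSZ04,EG24}, but those results do not address systems that may err.

{\it Heuristic acceptors and proof systems.} The closest results are the optimal heuristic acceptor of \cite{HI10,HIMS12} and its reformulation as a system that is optimal among \emph{weakly automatizable} heuristic proof systems. That construction also enumerates candidates and tests them on samples, which is possible because the candidates find their own proofs. We place no restriction on the systems to be simulated. Itsykson and Sokolov \cite{IS14} give short heuristic proofs for particular problems.

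{\it Learning verifiers.} Section \ref{sec:upper} parallels the argument for trustable verification in \cite[Theorem 4.4]{BBLS25}. It combines all surviving candidates, as Algorithm 1 of that paper does. That algorithm tests completeness and takes an intersection, whereas we test soundness and take a union. The lower bounds of \cite{BBLS25} hide the faulty traces from the learner, and our oracle hides them from the verifier in a similar spirit.

{\it Cryptography and proof complexity.} Our distribution is built from Blum's Hamiltonicity protocol \cite{Blu86} and Naor's commitments \cite{Nao91}, derandomized as in \cite{BOV07}. Using the first message of that protocol as a commitment that depends on a graph is an idea of Feige and Shamir \cite{FS89}. Deciding an instance by running an adversary on simulated transcripts is in the tradition of \cite{OW93}. Ilango \cite{Ila25} combines cryptography with the absence of optimal proof systems, using objects that would be secure if a hard tautology were false; see also \cite{GJK26,Kra26}. Our converse shares that pattern. Generators secure against nondeterministic tests are due to Rudich \cite{Rud97}, and have been applied to proof complexity generators in \cite{TZ23,RWZ25}.

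\section{Setup and Definitions}

Statements $x$ and purported proofs $w$, which we call \emph{traces}, are nonempty binary strings. We write $\TAUT$ for the set of propositional tautologies. Formulas are encoded so that they can be padded to any greater length and so that $0^n$ is not a formula. For a circuit $C$, let $\Unsat(C)$ be the usual formula, computable in polynomial time, that is a tautology if and only if $C$ rejects every input. The size of a circuit includes its inputs. Circuits handle strings of bounded length through a fixed-length encoding. We fix an efficiently computable and invertible bijection $\langle\cdot,\cdot,\cdot\rangle$ from triples of positive integers to positive integers, with $\max\{a,b,c\}\le\langle a,b,c\rangle\le\poly(a+b+c)$.

An \emph{exact proof system} for a language $L$ is a deterministic polynomial-time predicate $P$ such that $x\in L$ if and only if $P(x,w)=1$ for some $w$. It is \emph{propositional} if $L=\TAUT$. An example is the \emph{truth-table system}, whose traces are long enough to allow checking every assignment.

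A \emph{distributional proving problem} is a pair $(L,D)$, where $L$ is recursively enumerable and each $D_n$ is a distribution on $\bits^n\setminus L$. We require that $D_n$ be the output distribution of a polynomial-time algorithm $\Samp(1^n;z)$ with uniform coins $z$.

\begin{definition}[Heuristic proof system \cite{HI10}]\label{def:hps}
A randomized algorithm $\Pi(x,w,d)$ with running time $\poly(|x|+|w|+d)$ is a \emph{heuristic proof system} for $(L,D)$ if the following hold for every integer $d\ge1$.
\begin{itemize}
\item[(a)] \emph{Completeness.} Every $x\in L$ has a trace $w$ with $\Pr[\Pi(x,w,d)=1]\ge\frac12$. Such a trace is a \emph{$\Pi^{(d)}$-proof} of $x$, and $\ell_\Pi(x,d)$ is the length of the shortest one.
\item[(b)] \emph{Soundness.} For every $n$,
$\;\Pr_{x\sim D_n}\big[\exists w:\ \Pr[\Pi(x,w,d)=1]>\frac14\big]<\frac1d$.
\end{itemize}
\end{definition}

\begin{definition}[Simulation and optimality]\label{def:sim}
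$\Pi$ \emph{simulates} $\Pi'$ if there are polynomials $p,q$ such that for all $x\in L$ and $d\ge 1$,
\[
\ell_\Pi(x,d)\le p\Big(|x|+d+\max_{d'\le q(|x|d)}\ell_{\Pi'}(x,d')\Big).
\]
It \emph{p-simulates} $\Pi'$ if, for some polynomial $q$, a deterministic polynomial-time algorithm maps $x\in L$, $1^d$ and any $\Pi'^{(q(|x|d))}$-proof of $x$ to a $\Pi^{(d)}$-proof of $x$. A heuristic proof system is \emph{(p-)optimal} if it (p-)simulates every heuristic proof system for the same problem.
\end{definition}

\noindent This notion of simulation is equivalent to \cite[Definition 4.3]{HI10}. An exact system is a heuristic system for every $D$ that ignores $d$, and between exact systems both notions are the classical ones. A propositional proof system is (p-)optimal if it (p-)simulates all propositional proof systems.

A \emph{heuristic acceptor} is a randomized algorithm $A(x,d)$ that receives no trace. It must halt on every $x\in L$, and the statements on which it halts with probability above $\frac14$ must have $D_n$-measure below $\frac1d$. Optimality is defined as above, with median running time in place of proof length. Every distributional proving problem has an optimal heuristic acceptor \cite[Theorem 3.4]{HI10}.

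\begin{remark}
For deterministic $\Pi$, condition (b) is the \emph{overall} soundness of a trustable verifier \cite{BBLS25}, on statements that have no correct trace. A \emph{stepwise} sound verifier in the sense of that paper rejects every first step on such a statement. When there are few possible steps this can be tested directly, just as an acceptor can be. The open problem concerns overall soundness, where no such test is available.
\end{remark}

\noindent The prover and the verifier will need to agree on a sample. We obtain one from the assumption commonly used to derandomize Arthur--Merlin games. A \emph{nondeterministic circuit} accepts an input if some setting of its auxiliary inputs makes it output $1$.

\begin{assumption}[Derandomization]\label{ass:derand}
A polynomial-time algorithm maps $1^N$ to a nonempty multiset $Z_N\subseteq\bits^N$ such that every nondeterministic circuit $C$ of size at most $N$ satisfies
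\[
\Big|\Pr_{z\in Z_N}[C\text{ accepts }z]-\Pr_{z\in\bits^N}[C\text{ accepts }z]\Big|\le\frac1N .
\]
A circuit with fewer than $N$ inputs reads a prefix of $z$.
\end{assumption}

\noindent By Shaltiel and Umans \cite{SU05}, following \cite{KvM02}, this holds if some language in $\mathsf{E}=\mathsf{DTIME}(2^{O(n)})$ requires nondeterministic circuits of size $2^{\Omega(n)}$ at all large input lengths. Its first use is to remove the verifier's coins.

\begin{lemma}\label{lem:det}
Under Assumption \ref{ass:derand}, every heuristic proof system $\Pi$ has a deterministic counterpart $\Pi'$, which is a heuristic proof system for the same problem and in which every $\Pi^{(d)}$-proof is a $\Pi'^{(d)}$-proof.
\end{lemma}

\begin{proof}
Given $(x,w,d)$, write the output of $\Pi$ as a circuit in its coins, of size at most $N$, where $10\le N\le\poly(|x|+|w|+d)$. Let $\Pi'$ accept if this circuit accepts at least $\frac38$ of $Z_N$. If $\Pi$ accepts with probability at least $\frac12$, then $\Pi'$ accepts. If $\Pi'$ accepts, then $\Pi$ accepts with probability at least $\frac38-\frac1{10}>\frac14$, so $\Pi'$ inherits soundness.
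\end{proof}

\section{Certified Verification}\label{sec:upper}

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Heuristic object & Assumptions & Exists for every $(L,D)$?\\
\hline\hline
Optimal acceptor & none & yes \cite{HI10}\\
\hline
p-optimal proof system & derandomization, & iff a p-optimal propositional\\
 & secure generator & system exists (Theorem \ref{thm:main})\\
\hline
Optimal proof system & derandomization, & iff an optimal propositional\\
 & super-secure generator & system exists (Theorem \ref{thm:main})\\
\hline
Optimal proof system & none, relative to an oracle & no (Theorem \ref{thm:oracle})\\
\hline
\end{tabular}
\caption{Known and new results. The ``if'' directions use only derandomization.}
\end{table}

\paragraph{Goal:} We want a system in which the prover names a verifier, supplies a trace that it accepts, and shows that it is sound on most of a sample of false statements. The last claim is a propositional tautology. It depends on the verifier and on a few length parameters, but not on the statement being proved. We therefore need short proofs only for tautologies of the following kind.

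\begin{definition}[Universal certifier]
A sequence of formulas $(\varphi_t)_{t\ge1}$ is \emph{uniform} if $\varphi_t$ is computable from $1^t$ in polynomial time. A \emph{certifier} is a deterministic polynomial-time predicate $Q(\varphi,\pi)$ that accepts only when $\varphi\in\TAUT$. It is \emph{universal} if every uniform sequence of tautologies has certificates $\pi_t$ of length $\poly(t)$ with $Q(\varphi_t,\pi_t)=1$. It is \emph{p-universal} if such certificates can be computed from $1^t$ in polynomial time. The polynomials and the algorithm may depend on the sequence.
\end{definition}

\noindent The next fact is due to Kraj\'\i\v{c}ek and Pudl\'ak \cite{KP89}. Appendix \ref{app:kp} gives the short proof in our notation.

\begin{proposition}\label{prop:kp}
A (p-)universal certifier exists if and only if a (p-)optimal propositional proof system exists.
\end{proposition}

Our class of candidates is a standard enumeration $V_1,V_2,\dots$ of deterministic machines in which each machine occurs infinitely often. On input $(x,w,d)$, the machine $V_i$ is stopped, and rejects, after $(|x|+|w|+d)^i$ steps. Every deterministic heuristic proof system equals some $V_i$.

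Fix $(L,D)$. For positive integers $i,n,d,m$, put
\[
e=2^{i+2}nd,\qquad T=(n+m+e)^i,\qquad
B_{i,n,d,m}=\{x\in\bits^n : V_i(x,w,e)=1\text{ for some }|w|\le m\}.
\]
For a constant $c\ge1$ that depends only on the sampler, the event $\Samp(1^n;z)\in B_{i,n,d,m}$ is recognized by a nondeterministic circuit in $z$ of size at most $N=T^c$. Our sample is $S=(\Samp(1^n;z))_{z\in Z_N}$. Since $N\ge e$, Assumption \ref{ass:derand} gives the generalization bound
\begin{equation}\label{eq:gen}
\Big|\Pr_{x\in S}[x\in B_{i,n,d,m}]-D_n(B_{i,n,d,m})\Big|\le\frac1e .
\end{equation}
Let $C$ be the circuit that reads one trace of length at most $m$ for each member of $S$, and outputs $1$ if $V_i(\cdot,\cdot,e)$ accepts more than $2|S|/e$ of the resulting pairs. Define $\theta_{i,n,d,m}=\Unsat(C)$. This formula can be computed in time $\poly(T)$. It is a tautology if and only if at most a $2/e$ fraction of $S$ lies in $B_{i,n,d,m}$.

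\begin{algorithm}[t]
\caption{Union of Certified Verifiers}\label{alg:union}
\begin{algorithmic}[1]
\REQUIRE Statement $x$, trace $(i,w,\pi,1^{T'})$, parameter $d$. A certifier $Q$ is fixed.
\STATE Set $n=|x|$ and $m=|w|$. Reject unless $T'=(n+m+e)^i$, where $e=2^{i+2}nd$.
\STATE Reject unless $Q(\theta_{i,n,d,m},\pi)=1$. \hfill\COMMENT{\it $V_i$ passes on the sample}
\STATE {\bf return} $V_i(x,w,e)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass:derand} holds and $Q$ is a (p-)universal certifier. For every distributional proving problem $(L,D)$, Algorithm \ref{alg:union} is a (p-)optimal heuristic proof system.
\end{theorem}

\begin{proof}
{\it Running time.} In line 1 we reject as soon as an intermediate value exceeds $T'$. The other lines take time polynomial in $T'+|\pi|$, which is at most the length of the trace.

{\it Soundness.} Fix $n$ and $d$. Let $B_i$ be the union of the sets $B_{i,n,d,m}$ over all $m$ for which $\theta_{i,n,d,m}$ is a tautology. Every statement of length $n$ that has an accepted trace lies in some $B_i$. By \eqref{eq:gen}, each set in the union has measure at most $3/e$. These sets are nested subsets of $\bits^n$, so $B_i$ is empty or equals one of them. Hence
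\[
D_n\Big(\bigcup_{i\ge1}B_i\Big)\le\sum_{i\ge1}\frac{3}{2^{i+2}nd}=\frac{3}{4nd}<\frac1d .
\]

{\it Simulation.} Let $\Pi$ be a heuristic proof system for $(L,D)$, and let $V_i$ be its deterministic counterpart from Lemma \ref{lem:det}. Its soundness gives $D_n(B_{i,n,d,m})<1/e$ for all $n,d,m$. By \eqref{eq:gen}, every $\theta_{i,n,d,m}$ is a tautology. For this fixed $i$, these formulas form a uniform sequence indexed by $t=\langle n,d,m\rangle$, so they have certificates $\pi$ of length $\poly(n+d+m)$.

If $w$ is a $\Pi^{(e)}$-proof of $x\in L$, then Algorithm \ref{alg:union} accepts $(i,w,\pi,1^T)$ with parameter $d$. This trace has length $\poly(|x|+d+|w|)$, which proves simulation with $q(y)=2^{i+2}y$. If $Q$ is p-universal, the trace can be computed in polynomial time.

{\it Completeness.} The accepting computations of a machine that recognizes $L$ form an exact proof system. The preceding argument converts its proofs into accepted traces, for every $x\in L$ and every $d$.
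\end{proof}

\noindent Algorithm \ref{alg:union} relies on an object that is conjectured not to exist. We show next that every optimal heuristic proof system, for a suitable distribution, relies on it too.

\section{Necessity of Certification}

\paragraph{Assumptions.} In addition to Assumption \ref{ass:derand}, we use a cryptographic generator.

\begin{definition}[Secure and super-secure generators]\label{def:prg}
Let $G$ be a polynomial-time function that maps $k$ bits to $3k$ bits, for every $k$. It is \emph{secure} if there is an integer function $s(k)=k^{\omega(1)}$, computable from $1^k$ in polynomial time, such that for all large $k$ and all circuits $C$ of size at most $s(k)$,
\begin{equation}\label{eq:prg}
\Pr_{y\in\bits^{3k}}[C\text{ accepts }y]-\Pr_{\sigma\in\bits^k}[C\text{ accepts }G(\sigma)]\le\frac1{s(k)} .
\end{equation}
It is \emph{super-secure} if this holds for nondeterministic circuits as well.
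\end{definition}

\noindent Secure generators exist if there are one-way functions with an efficiently computable superpolynomial security bound against circuits, such as $k^{\log\log k}$ \cite{HILL99}. A \emph{super-bit} is a generator that stretches by one bit and satisfies the analogue of \eqref{eq:prg} for nondeterministic circuits, with $s(k)=2^{k^{\Omega(1)}}$. Super-bits can be stretched to any polynomial length \cite{Rud97}, so a polynomial-time computable super-bit gives a super-secure generator. The order of the terms in \eqref{eq:prg} matters. A nondeterministic circuit can make the opposite difference large by guessing $\sigma$.

\paragraph{Goal:} We want to certify a tautology $\psi$ using a verifier that is sound only on most false statements. We associate with $\psi$ a distribution of \emph{planted} statements with two properties. If $\psi$ is a tautology, the planted statements are true and have simple proofs, so an optimal verifier has short traces for them. If $\psi$ is not a tautology, any verifier with short traces for most planted statements also has traces for most false statements. Traces for a sample of planted statements then serve as a certificate for $\psi$.

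\subsection{The distribution of false statements}\label{sec:dist}

{\it A list of formulas.} For $k=\langle a,t,u\rangle$, run the $a$th Turing machine on $1^t$ for $u$ steps. If it halts and outputs a formula, let $\psi_k$ be that formula. Otherwise let $\psi_k$ be a single variable. By $\mathsf{NP}$-completeness, in time $\poly(k)$ we can compute a directed graph $\Gamma_k$ on a vertex set $[v]$, with $v\ge3$, that has a Hamiltonian cycle if and only if $\psi_k\notin\TAUT$. For a permutation $\lambda$ of $[v]$, let $A^\lambda$ be the adjacency matrix of $\Gamma_k$ after each vertex $a$ is renamed $\lambda(a)$.

{\it Commitments} \cite{Nao91,BOV07}. Call $\rho\in\bits^{3k}$ \emph{bad} if $\rho=G(\sigma)\oplus G(\sigma')$ for some $\sigma,\sigma'\in\bits^k$. At most a $2^{-k}\le\frac12$ fraction of strings are bad. They are recognized by a nondeterministic circuit of size at most $N$, for a fixed polynomial $N=N(k)\ge4$. Let $\rho_1,\dots,\rho_r$ be the $3k$-bit prefixes of the members of $Z_N$. At most $\frac34$ of them are bad. For a bit $b$ and seeds $\vec\sigma=(\sigma_1,\dots,\sigma_r)$, define
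\[
\Com(b;\vec\sigma)=\big(G(\sigma_1)\oplus b\rho_1,\ \dots,\ G(\sigma_r)\oplus b\rho_r\big)\in\bits^{3kr}.
\]
Since some $\rho_l$ is not bad, no string is a commitment to both $0$ and $1$.

{\it Statements.} A \emph{table} is a $v\times v$ array $M$ with entries in $\bits^{3kr}$. It is \emph{genuine} if there are a permutation $\lambda$ and seeds $\vec\sigma_{ab}$ such that
\begin{equation}\label{eq:genuine}
M_{ab}=\Com(A^\lambda_{ab};\vec\sigma_{ab})\qquad\text{for all }a,b\in[v].
\end{equation}
Let $C_M$ be the circuit that reads $\lambda$ and the seeds, and checks that $\lambda$ is a permutation and that \eqref{eq:genuine} holds. Let $x_k(M)$ be $\Unsat(C_M)$ padded to length $n(k)$, where $n(\cdot)$ is a fixed, sufficiently large, strictly increasing polynomial. Then $x_k(M)\in\TAUT$ if and only if $M$ is not genuine.

In the two samplers below, $\lambda$ is drawn in polynomial time from a distribution within total variation distance $\frac1{100}$ of uniform.

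\begin{definition}[The distribution $D^*$]
To sample from $D^*_{n(k)}$, draw $\lambda$ and independent uniform seeds, define $M$ by \eqref{eq:genuine}, and output $x_k(M)$. At every other length $n$, output $0^n$.
\end{definition}

\noindent No output is a tautology, so $(\TAUT,D^*)$ is a distributional proving problem.

\begin{definition}[Openings and planted tables]
An \emph{opening} $o$ of a table $M$ consists of a directed cycle $K$ through all of $[v]$, listed as a set of edges in lexicographic order, and seeds with $M_{ab}=\Com(1;\vec\sigma_{ab})$ for each $(a,b)\in K$. The \emph{planted distribution} $X_k$ on pairs $(M,o)$ is sampled as follows. Draw $\lambda$, and let $K$ be the image of the cycle $(1,2,\dots,v)$ under $\lambda$. Fill the entries in $K$ with commitments to $1$ under independent uniform seeds. Fill all other entries with independent uniform strings. Output the table and the resulting opening.
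\end{definition}

\noindent The usual simulator for Blum's protocol puts commitments in all entries. We use uniform strings outside $K$ so that the analysis needs only the one direction of indistinguishability in \eqref{eq:prg}. The next two lemmas establish the two properties in our goal.

\begin{lemma}\label{lem:true}
If $\psi_k\in\TAUT$ and $M$ has an opening, then $x_k(M)\in\TAUT$.
\end{lemma}

\begin{proof}
Suppose $M$ is genuine, with permutation $\lambda$, and has an opening with cycle $K$. No entry commits to both bits, so $A^\lambda_{ab}=1$ for all $(a,b)\in K$. Then $\lambda^{-1}(K)$ is a Hamiltonian cycle of $\Gamma_k$, which contradicts $\psi_k\in\TAUT$.
\end{proof}

\begin{lemma}\label{lem:false}
Let $G$ be secure. There is a $k_0$ such that the following holds whenever $k\ge k_0$ and $\psi_k\notin\TAUT$. Let $E$ be a circuit of size at most $s(k)/2$, and let $B\subseteq\bits^{n(k)}$ contain $x_k(M)$ for every pair $(M,o)$ that $E$ accepts. Then
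\[
D^*_{n(k)}(B)\ \ge\ \Pr_{(M,o)\sim X_k}[E\text{ accepts }(M,o)]-\frac1{10}.
\]
If $G$ is super-secure, the same holds for nondeterministic $E$.
\end{lemma}

\begin{proof}
{\it The hybrids.} Fix a Hamiltonian cycle $K_0$ of $\Gamma_k$. Define $Y_0$ in the same way as $X_k$, except that $\lambda$ is exactly uniform and $K=\lambda(K_0)$. Permutations act transitively on directed cycles through $[v]$, so a uniform permutation maps any fixed cycle to a uniform one. Thus $Y_0$ is within total variation distance $\frac1{100}$ of $X_k$.

The entries outside $K$ consist of $J=(v^2-v)r$ blocks of $3k$ bits. Index the blocks by triples $(a,b,l)$, in lexicographic order. Define $Y_j$ in the same way as $Y_0$, except that each of the first $j$ blocks is set to $G(\sigma)\oplus A^\lambda_{ab}\rho_l$, with a fresh uniform seed $\sigma$. Let $p_j$ be the probability that $E$ accepts a pair drawn from $Y_j$.

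{\it Adjacent hybrids.} Suppose $p_{j-1}-p_j>1/s(k)$. By averaging, we can fix $\lambda$ and all randomness outside the $j$th block so that this gap is preserved. This fixes the opening, the index $(a,b,l)$ of that block, and the rest of the table. Let $C(y)$ be the circuit $E$ with these values hardwired and with $y\oplus A^\lambda_{ab}\rho_l$ in the $j$th block. A uniform $y$ gives the conditioned $Y_{j-1}$, and $y=G(\sigma)$ gives the conditioned $Y_j$. The circuit $C$ is deterministic if $E$ is, and its size is at most $s(k)/2+\poly(k)\le s(k)$ for large $k$. This contradicts \eqref{eq:prg}. Hence $p_J\ge p_0-J/s(k)$.

{\it The last hybrid.} Since $K_0$ is a cycle of $\Gamma_k$, we have $A^\lambda_{ab}=1$ on $K=\lambda(K_0)$. The table in $Y_J$ is therefore given by \eqref{eq:genuine}, with uniform $\lambda$ and independent uniform seeds. So under $Y_J$ the statement $x_k(M)$ is within distance $\frac1{100}$ of $D^*_{n(k)}$, and it lies in $B$ with probability at least $p_J$. Altogether,
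\[
D^*_{n(k)}(B)\ge\Pr_{X_k}[E\text{ accepts}]-\frac{2}{100}-\frac{J}{s(k)} .
\]
Since $J\le\poly(k)$, the last term is at most $\frac{8}{100}$ for large $k$. None of the thresholds on $k$ depends on $E$ or $B$.
\end{proof}

\noindent Sampling the openings in $Y_J$ uses a Hamiltonian cycle of $\Gamma_k$, which may be hard to find. This is why we need the trustable form of soundness. It counts a false statement against the verifier even if no efficient test would come across the offending trace.

\subsection{From an optimal heuristic system to a universal certifier}

\begin{theorem}\label{thm:converse}
Suppose Assumption \ref{ass:derand} holds, and let $U$ be a heuristic proof system for $(\TAUT,D^*)$.
\begin{itemize}
\item[(a)] If $G$ is super-secure and $U$ simulates every propositional proof system, then a universal certifier exists.
\item[(b)] If $G$ is secure and $U$ p-simulates every propositional proof system, then a p-universal certifier exists.
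\end{itemize}
Only the behavior of $U$ at $d=2$ is used.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:det} we may take $U$ to be deterministic. Let $B_k$ be the set of $x\in\bits^{n(k)}$ with $U(x,w,2)=1$ for some $w$. Soundness gives $D^*_{n(k)}(B_k)<\frac12$.

{\it The certifier.} The certifier $Q$ accepts all truth-table proofs. Any other certificate for $\varphi$ contains $1^k$, where $k\ge k_0$ and $\varphi=\psi_k$, and specifies a circuit $E$ as follows.
\begin{itemize}
\item In case (a), the certificate contains $1^m$. The nondeterministic circuit $E$ accepts $(M,o)$ if $U(x_k(M),w,2)=1$ for some $|w|\le m$.
\item In case (b), the certificate contains a circuit $R$ that maps pairs $(M,o)$ to traces. The deterministic circuit $E$ accepts $(M,o)$ if $U(x_k(M),R(M,o),2)=1$.
\end{itemize}
Write $X_k(z)$ for the output of the planted sampler on coins $z$. Let $N$ be the larger of $10$ and the size of the circuit $z\mapsto E(X_k(z))$. The certifier builds these circuits, and accepts if $E$ has size at most $s(k)/2$ and accepts $X_k(z)$ for every $z\in Z_N$. In case (b) it checks the last condition by evaluation. In case (a) the certificate must also list a witnessing trace for each $z\in Z_N$. In both cases $Q$ runs in time polynomial in the length of its input.

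{\it Soundness.} Suppose $Q$ accepts a certificate of this form. By Assumption \ref{ass:derand}, $E$ accepts a pair drawn from $X_k$ with probability at least $\frac9{10}$. Whenever $E$ accepts $(M,o)$, we have $x_k(M)\in B_k$. If $\psi_k$ were not a tautology, Lemma \ref{lem:false} would give $D^*_{n(k)}(B_k)\ge\frac8{10}$, a contradiction. So $\varphi=\psi_k\in\TAUT$.

{\it Universality.} Let $(\varphi_t)$ be a uniform sequence of tautologies, computed by machine $a$ within $u(t)$ steps for a polynomial $u$. Put $k(t)=\langle a,t,u(t)\rangle$. Then $\psi_{k(t)}=\varphi_t$ and $t\le k(t)\le\poly(t)$.

Define a system $P$ that accepts all truth-table proofs, and also accepts $(1^t,M,o)$ as a proof of $x_{k(t)}(M)$ whenever $o$ is an opening of $M$. By Lemma \ref{lem:true}, $P$ is a propositional proof system. For each $(M,o)$ in the support of $X_{k(t)}$, the formula $x_{k(t)}(M)$ is a tautology with a $P$-proof of length $\poly(t)$.

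In case (a), $U$ simulates $P$. So there is a polynomial $m(t)$ such that each of these formulas has a $U^{(2)}$-proof of length at most $m(t)$. Take $k=k(t)$ and $m=m(t)$ in the certificate.

In case (b), $U$ p-simulates $P$. Take $k=k(t)$, and let $R(M,o)$ run the translation on $x_k(M)$, the parameter $2$ and the proof $(1^t,M,o)$. This circuit can be constructed in time $\poly(t)$.

In both cases $E$ accepts the whole support of $X_{k(t)}$ and has size $\poly(t)$. Since $k(t)\ge t$ and $s$ is superpolynomial, for all large $t$ we have $k(t)\ge k_0$ and the size of $E$ is at most $s(k(t))/2$. This gives an accepted certificate of length $\poly(t)$, which in case (b) is computable in polynomial time. Truth-table proofs cover the finitely many remaining values of $t$.
\end{proof}

\noindent Together with Section \ref{sec:upper}, this yields our main result.

\begin{theorem}\label{thm:main}
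Suppose Assumption \ref{ass:derand} holds and $G$ is super-secure. The following are equivalent.
\begin{itemize}
\item[(i)] An optimal propositional proof system exists.
\item[(ii)] Every distributional proving problem has an optimal heuristic proof system.
\item[(iii)] $(\TAUT,D^*)$ has an optimal heuristic proof system.
\item[(iv)] Some heuristic proof system for $(\TAUT,D^*)$ simulates every propositional proof system.
\end{itemize}
If $G$ is only assumed to be secure, the four statements are equivalent with ``p-optimal'' and ``p-simulates'' in place of ``optimal'' and ``simulates''.
\end{theorem}

\begin{proof}
Proposition \ref{prop:kp} and Theorem \ref{thm:upper} give (i)$\Rightarrow$(ii). Statement (iii) is a special case of (ii), and it implies (iv) because exact systems are heuristic systems. Theorem \ref{thm:converse} and Proposition \ref{prop:kp} give (iv)$\Rightarrow$(i).
\end{proof}

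\begin{corollary}\label{cor:main}
Suppose Assumption \ref{ass:derand} holds, $G$ is secure, and no p-optimal propositional proof system exists. Then $(\TAUT,D^*)$ has an optimal heuristic acceptor but no p-optimal heuristic proof system. If $G$ is super-secure and no optimal propositional proof system exists, it has no optimal heuristic proof system either.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with \cite[Theorem 3.4]{HI10}.
\end{proof}

\begin{remark}
{\it Necessity of the hypotheses.} Given Assumption \ref{ass:derand}, Theorem \ref{thm:upper} shows that the proof complexity hypotheses in Corollary \ref{cor:main} are necessary. Some cryptographic hypothesis is necessary too. If infinitely-often one-way functions do not exist, every distributional proving problem with $L\in\mathsf{coNP}$ has a polynomial-time heuristic acceptor \cite{HIMS12}. Running that acceptor up to its time bound and ignoring the trace is a p-optimal heuristic proof system.
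\end{remark}

\begin{remark}
{\it A single sufficient assumption.} If $G$ is super-secure with $s(k)=2^{\Omega(k)}$, then Assumption \ref{ass:derand} follows, and both parts of Theorem \ref{thm:main} hold with no further hypothesis. Indeed, consider the strings $y$ whose first $3\lfloor|y|/3\rfloor$ bits lie outside the range of $G$. This language is in $\mathsf{E}$. A nondeterministic circuit for it accepts almost all uniform strings and no output of $G$, so by \eqref{eq:prg} it has size $2^{\Omega(|y|)}$ at all large lengths.
\end{remark}

\paragraph{Lower Bounds.} Relative to an oracle we can dispense with all assumptions. Each true statement $x$ receives a single hidden trace $g(x)$, which the oracle confirms on request. A verifier that gains short proofs from these traces cannot notice when false statements have hidden traces too.

\begin{theorem}\label{thm:oracle}
There is an oracle relative to which some distributional proving problem $(L,D)$ with $L\in\mathsf{coNP}$ has no optimal heuristic proof system. In fact, no heuristic proof system for $(L,D)$ simulates all exact proof systems for $L$.
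\end{theorem}

\begin{proof}
{\it The oracle.} For each $n$, let $h=\lfloor n/3\rfloor$. \emph{Level $n$} of the oracle consists of functions $f:\bits^h\to\bits^n$ and $g:\bits^n\to\bits^n$, and is marked \emph{honest} or \emph{corrupt}. A query $\sigma\in\bits^h$ to this level returns $f(\sigma)$. A query $(x,w)\in\bits^n\times\bits^n$ to an honest level returns YES if and only if $w=g(x)$ and $x\notin\mathrm{range}(f)$. At a corrupt level it returns YES if and only if $w=g(x)$. Every query to level $n$ is tagged with $1^n$.

Let $L\cap\bits^n$ be the complement of $\mathrm{range}(f)$, and let $D_n$ be the distribution of $f(\sigma)$ for uniform $\sigma$. Relative to the oracle, $L\in\mathsf{coNP}$ and $D$ is samplable.

{\it One level.} Fix $n\ge12$, all levels other than $n$, a bound $m$, and a randomized oracle machine $U$. Suppose $U(x,w,2)$ makes at most $2^h/100$ queries whenever $|x|=n$ and $|w|\le m$. We claim that level $n$ can be chosen so that one of the following holds.
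\begin{itemize}
\item[(1)] The level is honest, and some $x\in L\cap\bits^n$ has no $U^{(2)}$-proof of length at most $m$.
\item[(2)] The level is corrupt, and with probability at least $\frac12$ over $x\sim D_n$ there is a trace $w$ with $|w|\le m$ and $\Pr[U(x,w,2)=1]>\frac14$.
\end{itemize}
Suppose (1) cannot be arranged. Draw $f$, $g$, $x\in\bits^n$ and $\sigma\in\bits^h$ independently and uniformly. Let $f'$ agree with $f$ except that $f'(\sigma)=x$. Let $O$ be the oracle with the honest level $(f,g)$, and let $O'$ be the oracle with the corrupt level $(f',g)$. Except with probability $2^{h-n}\le\frac1{100}$, we have $x\notin\mathrm{range}(f)$. In that event, let $w$ be the first $U^{(2)}$-proof of $x$ relative to $O$ with $|w|\le m$.

The two oracles can differ only on the query $\sigma$ and on the queries $(y,g(y))$ with $y\in\mathrm{range}(f)$. Condition on $f$, on $x\notin\mathrm{range}(f)$, on the values of $g$ outside $\mathrm{range}(f)$, and on the coins of $U$. This determines $O$, $w$ and the run of $U^O(x,w,2)$. The seed $\sigma$ and the values of $g$ on $\mathrm{range}(f)$ remain uniform. So each query of the run is answered differently by $O'$ with probability at most $2^{-h}$. The runs with $O$ and $O'$ coincide until the first such query, and hence differ with probability at most $\frac1{100}$.

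By Markov's inequality, with probability at most $\frac4{100}$ over $(f,g,x,\sigma)$ the runs differ for a quarter or more of the coin sequences. So with probability at least $\frac{95}{100}$, the trace $w$ is defined and $U^{O'}(x,w,2)$ accepts with probability above $\frac14$. The triple $(f',g,\sigma)$ is uniformly distributed, and $x=f'(\sigma)$. Averaging gives a choice of $(f',g)$ for which (2) holds.

{\it Diagonalization.} Enumerate the clocked polynomial-time randomized oracle machines $U_1,U_2,\dots$, and let $I_a$ be the set of odd multiples of $2^a$. Start with all levels honest, and process the pairs $(a,j)$ one at a time. For $(a,j)$, choose $n\in I_a$ with $n\ge 12$ beyond all frozen levels, and put $m=n^j$. Take $n$ so large that the time bound $\tau$ of $U_a$ for $|x|=n$, $|w|\le m$ and $d=2$ is at most $2^h/100$. Set level $n$ according to the claim, and freeze all levels up to $\max\{n,\tau\}$. Later stages do not affect these runs.

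If (2) is ever used for $a$, then $U_a$ is not sound. Otherwise all levels in $I_a$ are honest. In that case, let $P_a$ accept $(x,w)$ when $|x|\in I_a$, $|w|=|x|$ and the oracle answers YES. Let it also accept when $|w|\ge2^{|x|}$ and exhaustive search shows $x\in L$. This is an exact proof system for $L$, and every $x\in L$ with $|x|\in I_a$ has a $P_a$-proof of length $|x|$. By (1), for every $j$ one of these statements has no $U_a^{(2)}$-proof of length at most $|x|^j$. So $U_a$ is not a heuristic proof system that simulates $P_a$.
\end{proof}

\section{Discussion}

Sampling reduces the soundness of a verifier on most statements to its soundness on polynomially many. What remains is the quantifier over traces. Acceptors have no such quantifier, and in the learning setting a gold standard reasoner removes it. For general proof systems we showed that, under pseudorandomness assumptions, this remaining step carries the full difficulty of the classical optimality problem.

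Theorem \ref{thm:main} is conditional, and it does not decide the Kraj\'\i\v{c}ek--Pudl\'ak conjecture. We do not know whether its derandomization assumption can be removed, or whether an ordinary generator suffices for the version about proof lengths. The distribution $D^*$ was also designed for the reduction. It would be interesting to know whether the same equivalence holds for a natural distribution, such as negations of random CNF formulas with a planted satisfying assignment.

\appendix

\section{Universal Certifiers and Optimal Propositional Proof Systems}\label{app:kp}

\begin{proof}[Proof of Proposition \ref{prop:kp}, following \cite{KP89}]
Let $P$ be a (p-)optimal propositional proof system, and let $(\varphi_t)$ be a uniform sequence of tautologies. Extend the truth-table system by accepting $1^t$ as a proof of $\varphi_t$. The result is a propositional proof system, which $P$ (p-)simulates. So $P$ is itself a (p-)universal certifier.

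Conversely, let $Q$ be a (p-)universal certifier. Let $C_{i,t}$ be the circuit that reads strings $\varphi,w$ with $|\varphi|+|w|\le t$, together with an assignment. It outputs $1$ if $V_i(\varphi,w,1)=1$ and $\varphi$ is either not a formula or is falsified by the assignment. Define $P$ to accept $(i,w,\pi,1^T)$ as a proof of $\varphi$ if, for $t=|\varphi|+|w|$,
\[
T=(t+1)^i,\qquad V_i(\varphi,w,1)=1,\qquad\text{and}\qquad Q(\Unsat(C_{i,t}),\pi)=1 .
\]
The padding makes $P$ run in polynomial time. If $P$ accepts, then $C_{i,t}$ rejects every input, so $\varphi\in\TAUT$.

Every propositional proof system equals $V_i(\cdot,\cdot,1)$ for some $i$. For that $i$, the formulas $\Unsat(C_{i,t})$ form a uniform sequence of tautologies. Their certificates convert each $V_i$-proof into a $P$-proof of polynomially bounded length, and the conversion takes polynomial time if $Q$ is p-universal. Applying this to the truth-table system shows that $P$ is complete. Hence $P$ is (p-)optimal.
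\end{proof}

\end{document}
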